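# Near-Optimal Adaptive Experiment Design in Causal Directed Acyclic Graphs

Claude

*Autonomous unpublished manuscript*

## Abstract

Observational data determine a causal directed acyclic graph (DAG) only up to Markov equivalence, and the remaining edges must be oriented by interventions. We study how to choose single-node interventions sequentially so that their number is as small as possible. For general essential graphs, the best previous polynomial-time guarantee is a factor logarithmic in the number of nodes. We give a polynomial-time approximation scheme for the Bayes-optimal policy. For every essential graph and every modular prior, including the uniform prior, our policy uses in expectation at most $1+\varepsilon$ times as many interventions as the best adaptive policy. For the worst-case objective, we give a deterministic polynomial-time $6$-approximation, and a randomized polynomial-time policy whose expected cost on every DAG is at most $1+\varepsilon$ times the deterministic minimax value. We also give quasi-polynomial approximation schemes for the deterministic and randomized minimax policies.

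## 1. Introduction

Predicting the effect of an action on a system requires knowing which variables cause which. This knowledge is usually encoded in a DAG. Under causal sufficiency and faithfulness, the observational distribution reveals the Markov equivalence class (MEC) of the DAG, which is summarized by a partially directed graph called the essential graph (Andersson et al., 1997). An intervention on a node reveals the directions of its edges, and the rules of Meek (1995) then orient further edges. Since each intervention is an experiment, the basic question in the active setting is how to identify the DAG with the fewest of them.

Most methods look one step ahead. He and Geng (2008) choose a target from the sizes of the classes that may result. Hauser and Bühlmann (2014) choose the target that leaves the fewest undirected edges in the worst case. AhmadiTeshnizi et al. (2020) and Wienöbst et al. (2023) made such scores faster to compute. Safaeian et al. (2022), whose work is our starting point, accelerated the minimax score by decomposing the Meek rules, and proposed a lower bound that can replace it. These works give no approximation guarantee for the total number of interventions.

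Such guarantees are known for trees. Greenewald et al. (2019) showed that intervening on a central node is within a factor $2$ of the Bayes-optimal policy. For the closely related problem of optimal search trees on trees, Berendsohn and Kozma (2022) gave a polynomial-time approximation scheme (PTAS).

Beyond trees, previous work compares a policy with the verification number, which is the number of interventions needed by someone who has guessed the DAG correctly. Squires et al. (2020) obtained a logarithmic ratio on a subclass of chordal graphs, and Porwal et al. (2022) determined the verification number within a factor $2$. Choo et al. (2022) characterized it exactly and obtained the ratio $O(\log n)$ on all essential graphs with $n$ nodes. This ratio cannot be improved against that benchmark, even on paths. To our knowledge, it was also the best known guarantee against the Bayes-optimal and minimax-optimal policies on general graphs.

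Our contributions are as follows:

- We give a PTAS for the Bayes-optimal policy on all essential graphs and for all modular priors (Theorem 16). There is no restriction on clique sizes or degrees.
- For the worst-case objective, we give a deterministic polynomial-time $6$-approximation. We also give a randomized polynomial-time policy whose expected cost is within $1+\varepsilon$ of the deterministic optimum on every DAG (Theorem 18).
- We give quasi-polynomial approximation schemes for both the deterministic and the randomized minimax policies (Theorem 18).

From Berendsohn and Kozma (2022) we take the idea of restricting a dynamic program to subproblems with few boundaries. Two obstacles arise that are absent on trees. An intervention may have exponentially many outcomes, and the centroid that separates the boundaries is a clique, on all of whose nodes we cannot afford to intervene. One randomized splitting procedure overcomes both.

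Section 2 fixes the model. Section 3 describes how interventions split a graph, and Section 4 derives the policies. Section 5 concludes. All proofs are in the appendices.

## 2. Background and Terminology

We identify a set of nodes with the subgraph it induces. Cliques may be empty, and $\omega(X)$ is the largest size of a clique in $X$. We write $N(F)$ for the set of nodes outside $F$ with a neighbor in $F$. For a clique $A$, the set $\mathrm{link}_X(A)$ consists of the nodes of $X\setminus A$ adjacent to all of $A$.

A UCCG is an undirected connected chordal graph. We use three standard properties of a UCCG $X$ (Blair and Peyton, 1993). It has a clique tree. It has at most $|X|$ maximal cliques, and so at most $|X|2^{\omega(X)}$ cliques. Finally, a node outside an induced path that is adjacent to both its ends is adjacent to all its nodes.

An orientation of a UCCG is *valid* if it is acyclic and every parent set $\mathrm{pa}(v)$ is a clique. The words "first", "last", "before" and "after" refer to a topological order of the orientation under discussion.

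We are given the essential graph $G$, with $n\ge2$ nodes, of an unknown DAG $D$. A *query* on $v$ is a perfect intervention on $v$ with infinitely many samples. Its *answer* is $\mathrm{pa}(v)$.

**Fact 1** (Andersson et al., 1997; Hauser and Bühlmann, 2012, 2014). *After any set of queries, the DAGs of the MEC that agree with the answers are represented by the $\mathcal I$-essential graph, which is computable in polynomial time. Its chain components are induced UCCGs, and there is no directed cycle among them. All nodes of a component have the same parents outside it. The consistent DAGs are exactly those obtained by independently giving each component a valid orientation. Within a UCCG, the possible parent sets of $v$ are exactly the cliques of neighbors of $v$.*

We call chain components simply *components*. A query in a component $X$ splits $X$ and changes no other component. When working within $X$, we list only the parents in $X$.

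**Definition 2 (Optimal costs).** A *policy* chooses queries adaptively until every component is a single node. Its *cost* is the number of queries. We define three optimal values:

- $\mathrm{OPT}(G)$ is the least expected cost of any policy when $D$ is drawn from a given prior.
- $W(G)$ is the least worst-case cost of a deterministic policy.
- $R(G)$ is the least value of $\max_D\mathbb E[\text{cost on }D]$ over randomized policies.

**Definition 3 (Modular prior).** A prior on the MEC is *modular* if the probability of $D$ is proportional to $\prod_v w(v,\mathrm{pa}_D(v))$, for positive rational weights $w$ computable in polynomial time.

The uniform prior is modular, and so is every positive rational prior on a tree. By Fact 1, the posterior of a modular prior makes the components independent. The law of a component depends only on its nodes and its outside parents. Hence all three values are also defined for components.

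**Lemma 4 (Properties of the optimal costs).**

1. *$\mathrm{OPT}$, $W$ and $R$ are additive over components.*
2. *Suppose a procedure splits $X$ into components $Y$. Then $\mathbb E\sum_Y\mathrm{OPT}(Y)\le\mathrm{OPT}(X)$. For every outcome, $\sum_YW(Y)\le W(X)$ and $\sum_YR(Y)\le R(X)$.*
3. *Let $|X|\ge2$. Some query satisfies $1+\mathbb E\sum_Y\mathrm{OPT}(Y)=\mathrm{OPT}(X)$. Some query satisfies $1+\sum_YW(Y)\le W(X)$ for all answers. Every query has an answer with $1+\sum_YW(Y)\ge W(X)$.*

## 3. Splitting Chain Components

In this section we describe the effect of one query and introduce two measures of the complexity of a component. We then give the splitting procedure.

### 3.1 The Effect of One Query

When $X$ splits, we write $A(Y)$ for the clique of parents that a new component $Y$ has in $X\setminus Y$. The first part of the next lemma is essentially Theorem 1 of AhmadiTeshnizi et al. (2020).

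**Lemma 5 (Upper and lower components).** *Let $v$ be queried in a UCCG $X$, with answer $Q$. Let $B$ be the connected component of $X\setminus Q$ containing $v$, and let $U=X\setminus B$.*

1. *Every node of $B\setminus\{v\}$ is a descendant of $v$, and every edge between $U$ and $B$ points from $Q$ into $B$. If $Q\neq\emptyset$, then $U$ is a new component with $A(U)=\emptyset$. We call it the **upper** component.*
2. *Every new component $Y$ other than $U$ and $\{v\}$ has $A(Y)\ne\emptyset$ and is a connected component of $\mathrm{link}_X(A(Y))$. We call these the **lower** components.*

We keep the notation $Q,B,U$ throughout.

### 3.2 The Excess of a Component

**Definition 6 (Excess).** The *excess* $\rho(X)$ of a UCCG is its number of nodes minus its number of maximal cliques. We let $\rho(G)$ be the sum over the components of $G$. For $c>0$, put
$$\psi_c(X)=\max\{\rho(X)/c-1,\,0\}.$$
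A split of $X$ by one or more queries is *$c$-balanced* if $\rho(X)\ge2c$ and every resulting component $Y$ has $\rho(Y)\le\rho(X)-c$.

**Lemma 7 (Properties of the excess).** *Suppose $X$ splits into components $Y$.*

1. *$\sum_Y\rho(Y)\le\rho(X)$.*
2. *$\rho(X)-\rho(Y)\ge\omega(X)-\omega(Y)\ge|A(Y)|$ for each $Y$. Also, $\omega(X)\le\rho(X)+1$.*
3. *The sum of $\psi_c$ over the components never increases. A $c$-balanced split lowers it by at least $1$.*
4. *(Porwal et al., 2022.) Every policy costs at least $\rho(G)/2$ on every DAG.*

Thus at most $\rho(G)/c$ balanced splits can occur in succession. For large $c$, this is a small fraction of the cost of any policy.

### 3.3 Holes and Marks

**Definition 8 (Holes).** Fix a UCCG $G_0$. Let $X$ be a component arising from queries in $G_0$, and let $A$ be its set of outside parents in $G_0$. We call $(A,X)$ a *state*, and usually denote it by $X$. Its *hull* $H$ is the connected component of $\mathrm{link}_{G_0}(A)$ containing $X$. Its *holes* are the connected components of $H\setminus X$, and $h(X)$ is their number. The *boundary* $\partial F$ of a hole is $N(F)\cap H$. By convention, a single node has no holes.

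**Definition 9 (Marking).** A *marking* assigns to each component a multiset of nonempty cliques, its *marks*, and assigns none to single nodes. It must satisfy the following condition. After a query in $X$, the marks of each new component $Y$ are sets $P\setminus A(Y)$, for distinct marks $P$ of $X$ with
$$A(Y)\subsetneq P\subseteq A(Y)\cup Y,$$
except that the upper component may have one additional mark.

A mark can pass only to the component containing its last node. Hence a query raises the total number of marks by at most one.

**Lemma 10 (Two markings).** *The maximal cliques form a marking, and so do the boundaries of holes. For $k\ge1$, there are $(n2^{\omega(G_0)})^{O(k)}$ states with at most $k$ holes.*

**Example 11.** Let $G_0$ consist of the path $a-b-v$ and the triangle $\{v,x,y\}$, so that $\rho(G_0)=2$. Query $v$, and let the answer be $\{b\}$. The upper component $\{a,b\}$ has one hole, $\{v,x,y\}$, with boundary $\{b\}$. The lower component $\{x,y\}$ has no holes. Both have excess $1$.

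### 3.4 The Splitting Procedure

Consider $m\ge1$ nonempty cliques in a UCCG $X$, again called marks. For a maximal clique $C$, call the connected components of $X\setminus C$ *branches*. We call $C$ a *centroid* if every branch meets at most $m/2$ marks. The *trace* $\sigma(P)$ of a mark is $P$ if $P\subseteq C$. Otherwise it is $N(E)$, where $E$ is the unique branch meeting $P$. Every trace is a nonempty subset of $C$.

**Lemma 12 (Queries in a centroid).** *A centroid $C$ can be found in polynomial time. Let $u\in C$ be queried, with answer $Q$. Call the branch meeting $Q$, if there is one, exceptional.*

1. *Every non-exceptional branch $E$ with $N(E)\not\subseteq Q$ lies in $B$. Every mark contained in $U$ meets the exceptional branch or has its trace in $Q$.*
2. *Suppose $u\in\sigma(P^*)$, where $\sigma(P^*)$ is an inclusion-minimal trace. If $P^*$ meets the exceptional branch, then $U$ contains at most $m/2$ marks. Otherwise $P^*\not\subseteq U$.*

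Now fix a marking and a component $X$ with $m\ge8$ marks. Among the components into which $X$ is split, call $Y$ *heavy* if it has more than $3m/4$ marks. Let $M(Y)$ be the set of nodes lying in more than $3m/4$ marks of $Y$.

> **Algorithm 1: Split($X$)**
>
> 1. While some heavy component $Y$ has $M(Y)\neq\emptyset$, query a uniformly random node of $M(Y)$.
> 2. If a heavy component $Y$ remains, compute a centroid of its marks. For each mark $P$, choose an inclusion-minimal trace contained in $\sigma(P)$, and a node $u(P)$ in that trace. Query $u(P)$ for one uniformly random mark $P$.

**Lemma 13 (Splitting).** *Let $c\ge1$ be an integer, and let $\tau=3+\sum_{j=1}^{2c}1/j$.*

1. *No component arising in Split has more than $m$ marks, and at most one is heavy at any time.*
2. *With probability at least $1/4$, all final components have at most $3m/4+1$ marks.*
3. *The number $T$ of queries and the final components $Y$ satisfy*
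$$\mathbb E\,T\le\tau+2\Big(\psi_c(X)-\mathbb E\sum_Y\psi_c(Y)\Big).$$

*These claims hold for every DAG. They also hold if, before each random choice, an adversary may replace the DAG by any other one consistent with the answers so far.*

Step 1 resembles randomized selection in a list and can be long. Part 3 says that its expected cost above the constant $\tau$ is paid for by balanced splits.

## 4. Applications to Experiment Design

Fix $0<\varepsilon\le1$. Let $c=\lceil11/\varepsilon\rceil$, let $\tau$ be as in Lemma 13, and put
$$L=42c\big(4\tau\lceil\log_{8/7}n\rceil+3\big),\qquad k=\lceil16\tau c\rceil+4 .$$

### 4.1 Reducing the Clique Number

We first apply Split with the maximal cliques as marks.

> **Algorithm 2: Reduce($G$)**
>
> While some component $X$ has $\rho(X)>L$, run the following *epoch*. Put $\rho_0=\rho(X)$. As long as some component $Y\subseteq X$ has $\rho(Y)>41\rho_0/42$:
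>
> - if $Y$ has at least $8$ maximal cliques, run Split($Y$) with them as marks;
> - otherwise, query a uniformly random node of a largest clique of $Y$.

**Theorem 14 (Reduction to small cliques).** *Reduce runs in polynomial time and makes at most $3\rho(G)/c$ queries in expectation on every DAG. Every remaining component has excess at most $L$ and clique number at most $L+1$.*

Since $L=O(\log n)$ for fixed $\varepsilon$, every later query has only polynomially many possible answers.

### 4.2 An Approximation Scheme for the Bayes-Optimal Policy

Let $G_0$ be a component left by Reduce, and define holes relative to $G_0$. Let $X$ be a state with at most $k$ holes. A node of $X$ is *admissible* if, for every answer, all new components have at most $k$ holes. Define $V(X)=0$ for single nodes, and otherwise
$$V(X)=1+\min_{v\text{ admissible}}\ \sum_Q\Pr[\mathrm{pa}(v)=Q\mid X]\sum_{Y}V(Y).\tag{1}$$
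The inner sum is over the components created by the answer $Q$.

> **Algorithm 3: Near-optimal policy**
>
> 1. Run Reduce($G$).
> 2. For each remaining component $G_0$, solve (1). Then query a minimizing node in each current state until only single nodes remain.

**Proposition 15 (Few holes suffice).** *Let $f(h)=\max\{h-3k/4-1,0\}$. Every state with at most $k$ holes satisfies*
$$V(X)\le\Big(1+\frac1c\Big)\mathrm{OPT}(X)+\frac{f(h(X))}{c}+2\psi_c(X).$$

The proof follows optimal queries until a state has $k$ holes, and then applies Split to their boundaries. This is used only in the analysis, since the dynamic program does at least as well.

**Theorem 16 (PTAS for the Bayes-optimal policy).** *For every essential graph $G$ and every modular prior, Algorithm 3 identifies the DAG at expected cost at most $(1+\varepsilon)\,\mathrm{OPT}(G)$. Its running time is $n^{O(\varepsilon^{-2}\log^2(2/\varepsilon))}$.*

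### 4.3 Worst-Case Experiment Design

In a valid orientation, call $v$ *terminal* if $\mathrm{pa}(v)\cup\{v\}$ is a maximal clique. These are the clique sinks of Porwal et al. (2022). For deterministic policies, only queries on terminal nodes can be wasted.

**Lemma 17 (Non-terminal queries lose nothing).** *Suppose a set of nodes, $t$ of which are non-terminal, is queried in a UCCG $X$. Then the resulting components satisfy $t+\sum_YW(Y)\le W(X)$. In particular, $\rho(X)\le W(X)$.*

**Theorem 18 (Minimax policies).** *For every essential graph $G$, the DAG can be identified by each of the following policies.*

1. *A randomized policy with expected cost at most $(1+\varepsilon)W(G)$ on every DAG, and with the running time of Theorem 16.*
2. *A deterministic polynomial-time policy with cost at most $6W(G)$.*
3. *A deterministic policy with cost at most $(1+\varepsilon)W(G)$ and running time $2^{O(\varepsilon^{-3}\log^6n)}$. If all components have clique number at most $\omega$, time $(n2^\omega)^{O(\omega/\varepsilon)}$ also suffices.*
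4. *A randomized policy with expected cost at most $(1+\varepsilon)R(G)$ on every DAG, and running time $2^{\mathrm{poly}(1/\varepsilon)\log^3n}$.*

**Remark 19.** Part 1 compares a randomized policy with the deterministic optimum. It does not imply part 4, because $R(G)$ can be smaller than $W(G)$.

## 5. Conclusion

We showed that the logarithmic loss in adaptive causal discovery disappears when a policy is compared with the best adaptive policy. The Bayes-optimal policy can be approximated arbitrarily well in polynomial time on every essential graph. The deterministic minimax policy can be approximated within a constant in polynomial time, and both minimax policies arbitrarily well in quasi-polynomial time.

The results are theoretical, and the exponents are large. We do not know whether parts 3 and 4 of Theorem 18 can be achieved in polynomial time, and we have not determined the complexity of the exact problems. Interventions on several nodes and finite samples are further directions.

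## Appendices

**Proof Sketch.** Lemma 5 yields Lemmas 10 and 12. Lemmas 7 and 12 yield the splitting lemma, Lemma 13. Applying it to maximal cliques gives Theorem 14, and applying it to holes gives Proposition 15. These two results and Lemma 4 prove Theorem 16. Parts 1 and 4 of Theorem 18 reuse Theorem 14. Parts 2 and 3 replace it by deterministic reductions and use Lemma 17.

### A. Proof of Lemma 4

Solving the components one after another shows that each value is at most the sum over components. It also gives the last claim of part 3. By that claim, an adversary can prevent $\sum W$ from falling by more than $1$ per query. Thus $W$ is additive.

Under any product prior, a policy for several components yields a policy for one of them by sampling the others internally. Thus the Bayes value is additive. By the minimax theorem, each component has a prior whose Bayes value is $R$. Taking the product of these priors shows that $R$ is additive.

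For part 2, run an optimal policy for $X$ after the procedure, ignoring the answers already received. Conditionally on the outcome of the procedure, this solves all components $Y$, so part 1 applies.

For the first two claims of part 3, take the first query of an optimal deterministic policy and use part 1. A deterministic Bayes-optimal policy exists because expected cost is linear under mixtures. ∎

### B. Proof of Lemma 5

*Part 1.* Take a shortest path in $B$ from $v$ to another node. Its first edge points away from $v$. The path is induced and there are no v-structures, so all its edges point away from $v$. Edges leaving $B$ end in $Q$, and by acyclicity they point into $B$. The case $Q=\emptyset$ shows that a valid orientation of a UCCG has a unique source.

If $Q\neq\emptyset$, then $U$ is connected, since $Q$ is a clique containing $N(B)$. Replacing the orientation of $U$ by any valid one preserves validity and the answer. Every node of a UCCG can be its source, so every edge of $U$ stays undirected. Hence $U$ is a component.

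*Part 2.* Let $y$ be the source of $Y$, and put $A=A(Y)=\mathrm{pa}(y)$. As $y$ is a descendant of $v$, we have $A\ne\emptyset$. Let $H\supseteq Y$ be the connected component of $\mathrm{link}_X(A)$ containing $y$.

Apply part 1 to $y$. It shows that every node of $H\setminus\{y\}$ is a descendant of $y$, so $v\notin H$. It also shows that every node of $H$ has all of $A$ as parents. Any other parent of such a node is adjacent to all of $A$, and so lies in $H$.

Now replace the orientation of $H$ by any valid one. Parent sets remain cliques, and the answer is unchanged. No cycle appears, because edges enter $H$ only from $A$, and no directed path leads from $H$ to $A$. Thus all edges of $H$ are undirected, and $H=Y$. ∎

### C. Proof of Lemma 7

Each maximal clique equals $\mathrm{pa}(v)\cup\{v\}$ for its last node $v$. Hence $\rho(X)$ is the number of non-terminal nodes.

An edge $v\to x$ is *covered* if $\mathrm{pa}(x)=\mathrm{pa}(v)\cup\{v\}$. Reversing it gives another valid orientation (Chickering, 1995). A node is non-terminal exactly when it has an outgoing covered edge. One direction is immediate. For the other, let $x$ be the first node in the link of $\mathrm{pa}(v)\cup\{v\}$. It is a child of this whole clique, and any further parent would be an earlier node of the link.

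We also use that, if $z$ is the last parent of $y$, then
$$\mathrm{pa}(y)\subseteq\mathrm{pa}(z)\cup\{z\}.\tag{2}$$

*Part 1.* All nodes of $Y$ have the same outside parents. So an edge covered in $Y$ is covered in $X$, and a node non-terminal in $Y$ is non-terminal in $X$.

*Part 2.* Let $0\le j\le\omega(X)-2$, and let $y$ be the first node with more than $j$ parents. By (2), its last parent has exactly $j$ parents and is non-terminal. So the non-terminal nodes of $X$ realize $\omega(X)-1$ different numbers of parents, which gives $\omega(X)\le\rho(X)+1$.

A node non-terminal in $Y$ has between $|A(Y)|$ and $|A(Y)|+\omega(Y)-2$ parents in $X$. These are only $\omega(Y)-1$ values, which proves the first inequality. The second holds because $A(Y)$ extends every clique of $Y$.

*Part 3.* If no $Y$ has excess above $c$, the new sum is $0$. If exactly one does, the sum is $\rho(Y)/c-1$. If at least two do, it is at most $\rho(X)/c-2$ by part 1. Both claims follow in each case.

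*Part 4.* Choose one outgoing covered edge for each non-terminal node. Their heads are distinct, since the tail is the last parent of the head. So each node meets at most two of these $\rho(G)$ edges. Each edge needs a queried endpoint, as otherwise it can be reversed without changing any answer. ∎

### D. Proof of Lemma 10

*Maximal cliques.* Let $K$ be a maximal clique of a lower component $Y$. By Lemma 5, $K\cup A(Y)$ is maximal in $X$. A maximal clique of $U$ that can be extended by a node of $B$ lies in $Q$, and so equals $Q$. Thus $Q$ is the only possible additional mark.

*Holes.* We prove the marking property by induction, together with the following invariant: each $\partial F$ is a nonempty clique, and some node of $F$ is adjacent to all of $\partial F$. Initially there are no holes.

The upper component has the same hull as $X$. The set $B$ merges with the holes whose boundaries meet $B$. A clique of $X$ meeting $B$ lies in $B\cup Q$. So the merged hole has boundary $Q$, and $v$ is adjacent to all of it. The other holes are unchanged and have their boundaries in $U$.

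Let $Y$ be a lower component, and put $A'=A(Y)$. Its hull lies in the hull of $X$. Let $F'$ be a hole of $Y$, and let $x\in F'$ be adjacent to $y\in Y$. By Lemma 5, $x\notin X$. So $x$ lies in a hole $F$ of $X$, and $A'\cup\{y\}\subseteq\partial F$. As $\partial F$ is a clique, Lemma 5 gives $\partial F\subseteq A'\cup Y$. The connected set $F'$ therefore avoids $\partial F$, so $F'\subseteq F$.

The nodes of $F$ adjacent to all of $A'$ form a connected set. Indeed, each node of $A'$ is adjacent to every node of a shortest path in $F$ between two of them. This set must therefore equal $F'$. Hence distinct holes of $Y$ come from distinct holes of $X$. Moreover, $F'$ contains the node adjacent to all of $\partial F$. So $\partial F'=\partial F\setminus A'$, and the invariant persists.

*Counting.* The hull is determined by $A$ and one node. Within the hull, a hole is determined by its boundary and one node. So a state is described by at most $k+1$ cliques and $k+1$ nodes. ∎

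### E. Proof of Lemma 12

The existence of $C$ is a weighted form of the clique separator theorem of Gilbert et al. (1984). Assign each mark to a maximal clique containing it, and let $C$ be a weighted centroid of a clique tree. All maximal cliques meeting a given branch lie in one component of the tree minus $C$. So the branch meets at most $m/2$ marks.

*Part 1.* Every node of $C\setminus Q$ is $u$ or a neighbor of $u$, so it lies in $B$. A non-exceptional branch avoids $Q$, and hence lies in $B$ if it has a neighbor in $C\setminus Q$. Thus a mark meets $B$ whenever it avoids the exceptional branch and its trace is not contained in $Q$.

*Part 2.* Suppose $P^*$ meets the exceptional branch. The clique $Q$ meets the same branch, so $Q\cap C\subseteq\sigma(P^*)\setminus\{u\}$. By minimality no trace lies in $Q$, and part 1 leaves at most $m/2$ marks in $U$. Otherwise, part 1 excludes $P^*$ because $u\in\sigma(P^*)\setminus Q$. ∎

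### F. Proof of Lemma 13

*Part 1.* Suppose the heavy component $Y$ has at most $m$ marks. Its lower components have no more. In Step 1, the upper component inherits no mark containing the queried node. It thus has fewer than $m/4+1$ marks and is not heavy. In Step 2, the upper component loses at least one mark by Lemma 12, and gains at most one. The new components have at most $m+1<3m/2$ marks in total, so at most one is heavy.

*Part 2.* There is nothing to prove unless Step 2 is executed. Then $M(Y)=\emptyset$. All marks passed to a lower component share a node, so no lower component is heavy.

Let $Y$ have $m'\le m$ marks, and sort them by the position of $u(P)$ in the DAG. With probability at least $1/4$, the chosen mark is among the first $\lceil m'/4\rceil$. In that case, fewer than $m'/4$ marks $P$ have $u(P)\in Q$. Since $u(P)\in\sigma(P)$, Lemma 12 shows that $U$ inherits at most $m'/2+m'/4$ marks.

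*Part 3.* Any two nodes of $M(Y)$ share a mark, so $M(Y)$ is a clique. Consider a query on $u$ in Step 1. The next heavy component $Y'$, if there is one, is a lower component. Thus $M(Y')$ consists of nodes of $M(Y)$ that come after $u$.

If $|M(Y)|=j$, the number of nodes after $u$ is uniform on $\{0,\dots,j-1\}$. By induction on $j$, Step 1 then makes at most $\sum_{i\le j}1/i$ further queries in expectation. So the queries with $|M(Y)|\le2c$ contribute at most $\tau-3$.

Call a query *large* if $|M(Y)|>2c$. Call a large query *lucky* if $u$ is not among the first $c-1$ nodes of $M(Y)$. A large query is lucky with conditional probability at least $1/2$.

Suppose a lucky query is followed by another large query. The first $c$ nodes of $M(Y)$ lie outside $Y'$ and are parents of $M(Y')$, so $|A(Y')|\ge c$. Lemma 7 gives
$$2c\le\rho(Y')\le\rho(Y)-c.$$
Every other new component has excess at most $\rho(Y)-\rho(Y')$. So the lucky query was $c$-balanced.

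The number of lucky queries is therefore at most $1$ plus the drop of $\sum\psi_c$. The expected number of large queries is at most twice the expected number of lucky ones. Adding the query of Step 2 proves the bound.

Each probability above concerned a single random choice and an arbitrary DAG fixed before it. Hence the proof also covers the adversary in the statement. ∎

### G. Proof of Theorem 14

Each epoch is an $(L/42)$-balanced split, so there are at most $42\rho(G)/L$ epochs. Within an epoch, at most one component has excess above $41\rho_0/42$. Let $r$ be its number of maximal cliques. This number never increases, because distinct maximal cliques of an induced subgraph extend to distinct maximal cliques.

While $r\ge8$, each call of Split has probability at least $1/4$ of ending the epoch or reducing $r$ to at most $3r/4+1\le7r/8$. So the expected number of calls in an epoch is at most $4\lceil\log_{8/7}n\rceil$.

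Suppose $r\le7$. Then $|Y|\le\rho_0+7$, and a largest clique $C$ has at least $|Y|/7$ nodes. With probability at least $1/3$, a third of $C$ or more lies at or before the queried node, and a third or more lies at or after it. Lower components omit the former nodes, and the upper component omits the latter. Every new component then has excess at most
$$\tfrac{20}{21}(\rho_0+7)\le\tfrac{41}{42}\rho_0,$$
since $\rho_0>L\ge280$. So the epoch ends after at most three such queries in expectation.

Apply Lemma 13 to each call, conditionally on the past. The total drop of $\sum\psi_c$ is at most $\rho(G)/c$. Hence the expected number of queries is at most
$$\frac{42\rho(G)}{L}\big(4\tau\lceil\log_{8/7}n\rceil+3\big)+\frac{2\rho(G)}c=\frac{3\rho(G)}c .$$
No node is queried twice, and each query is chosen in polynomial time. The bound on the clique number follows from Lemma 7. ∎

### H. Proofs of Proposition 15 and Theorem 16

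*Proposition 15.* We use induction on $|X|$. The claim is trivial for single nodes.

If $h(X)<k$, every node is admissible. Take the Bayes-optimal query of Lemma 4. We have $\sum_Yh(Y)\le h(X)+1$. The function $f$ is nondecreasing, superadditive and $1$-Lipschitz, so $\sum_Yf(h(Y))\le f(h(X))+1$. Therefore
$$V(X)\le1+\Big(1+\frac1c\Big)(\mathrm{OPT}(X)-1)+\frac{f(h(X))+1}{c}+2\psi_c(X),$$
which is the claim.

If $h(X)=k$, run Split with the boundaries of the holes as marks. By Lemma 13, all its queries are admissible. Repeated use of (1) gives $V(X)\le\mathbb E[T+\sum_YV(Y)]$. The sum $\sum_Yf(h(Y))$ is always at most $f(k)$, and it is zero with probability at least $1/4$. The induction hypothesis, Lemma 4 and Lemma 13 give
$$V(X)\le\tau+\Big(1+\frac1c\Big)\mathrm{OPT}(X)+\frac{3f(k)}{4c}+2\psi_c(X).$$
Since $f(k)=k/4-1\ge4\tau c$, the claim follows. ∎

*Cost of Algorithm 3.* Each $G_0$ has no holes, and Step 2 solves it at expected cost $V(G_0)$. By Theorem 14, Proposition 15 and Lemmas 4 and 7, the total expected cost is at most
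$$\frac{3\rho(G)}c+\Big(1+\frac1c\Big)\mathrm{OPT}(G)+\frac{2\rho(G)}c\le\Big(1+\frac{11}c\Big)\mathrm{OPT}(G).$$

*Running time.* The number of states and of possible answers is $(n2^{L+1})^{O(k)}=n^{O(\tau^2c^2)}$. It remains to compute the probabilities in (1).

Let $Z(X)$ be the sum, over valid orientations of $X$, of the product of the weights of its nodes. Here parent sets include all outside parents in $G$. For a single node, $Z$ is one weight. By Fact 1, the orientations with $\mathrm{pa}(v)=Q$ have total weight $\prod_YZ(Y)$, where the product is over the new components, including $\{v\}$.

Each orientation has a unique source. As in the counting recursion of He et al. (2015), this gives
$$Z(X)=\sum_{v\in X}\ \prod_{Y\text{ created by }\mathrm{pa}(v)=\emptyset}Z(Y).\tag{3}$$
The answer $\emptyset$ creates no upper component, so (3) stays among states with at most $k$ holes. Finally, $Z(X)V(X)$ is a sum of orientation weights multiplied by integer costs. So all numbers have bit length polynomial in $n$ and the number of states. ∎

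### I. Proof of Lemma 17

A *free partition* of a UCCG is a partition into connected parts, with the edges between parts directed, that satisfies two conditions:

- there is no directed cycle of parts;
- the nodes of each part have the same outside parents, which form a clique.

The components after any queries form a free partition. Any valid orientations of the parts combine to a valid orientation of the whole. By the adversary argument of Appendix A, distinguishing these orientations takes at least $\sum W(\text{part})$ queries in the worst case.

**Claim.** *If $H$ is a UCCG and $v\notin H$ is adjacent to all of $H$, then $W(H\cup\{v\})\ge1+W(H)$.*

We use induction on $|H|$, the case $|H|=1$ being clear. Let $x$ be an optimal first query in $H\cup\{v\}$. If $x=v$, the answer $\emptyset$ leaves the component $H$, which proves the claim.

Otherwise, choose an answer $Q$ to $x$ within $H$ such that $1+\sum_YW(Y)\ge W(H)$. If $Q\neq\emptyset$, let $H'$ be the upper component. If $Q=\emptyset$, let $H'$ be the component of the second node of a consistent topological order, so that $A(H')=\{x\}$.

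Add $v$ to the part $H'$. Direct the edges from $A(H')$ into $v$, and direct the edges to all other nodes outside $H'$ away from $v$. This is a free partition in which $\{x\}$ is a part, so all its orientations give the same answer to $x$. By induction, adding $v$ raises $W(H')$ by at least $1$. Hence
$$W(H\cup\{v\})\ge2+\sum_YW(Y)\ge1+W(H).$$
This proves the claim.

Now query a non-terminal node $v$ of $X$, with answer $Q$ and covered edge $v\to x$. The new component $H$ containing $x$ has $A(H)=Q\cup\{v\}$. Merge $\{v\}$ and $H$ into one part. Its outside parents are $Q\subseteq U$, and no edge enters $U$. So the partition is still free. The claim gives $W(X)\ge1+\sum_YW(Y)$.

For a set of queries, the final components do not depend on the order, so perform them in topological order. When a non-terminal $v$ is reached, neither endpoint of its covered edge has been queried. That edge is thus undirected, and $v$ is non-terminal in its current component. Its query lowers $\sum W$ by at least $1$. The other queries do not raise $\sum W$. Querying all nodes gives $\rho(X)\le W(X)$. ∎

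### J. Proof of Part 1 of Theorem 18

A *lottery* is the uniform distribution on a clique of admissible nodes, or on a multiset of at most $k$ admissible nodes. Replace (1) by
$$V(X)=1+\min_{\text{lotteries }p}\ \max_D\ \sum_vp(v)\sum_{Y\text{ created by }\mathrm{pa}_D(v)}V(Y),$$
where $D$ ranges over valid orientations of $X$.

The maximized expression is a sum of terms, each depending on one node and its parent set. It is therefore computed by (3), with sums replaced by maxima and products by sums. The denominator of $V(X)$ divides $(\max\{k,n\}!)^{|X|}$. So the running time has the same form as before. By induction, drawing each query from a minimizing lottery has expected cost at most $V(X)$ on every DAG.

The proof of Proposition 15 now applies with $W$ in place of $\mathrm{OPT}$. If $h(X)<k$, use the minimax query of Lemma 4. If $h(X)=k$, each step of Split is a lottery. Thus $V(X)\le\mathbb E[T+\sum_YV(Y)]$ against the adversary who chooses a maximizing $D$ before each step. Lemma 13 covers this adversary, and $\sum_YW(Y)\le W(X)$ for every outcome. The final calculation of Appendix H is unchanged. ∎

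### K. Proof of Part 2 of Theorem 18

*Reduction.* Put $L'=10\log_{10/7}n$. While some component $X$ has $s=\omega(X)>L'$, run the following epoch. Call a component $Y\subseteq X$ *main* if $\rho(Y)>\rho(X)-s/10$. There is at most one, and the epoch ends when there is none. An epoch is $(L'/10)$-balanced, so there are at most $10\rho(G)/L'$ epochs.

By Lemma 7, a main component $Y$ has $\omega(Y)>0.9s$. Take as marks its maximal cliques of size above $0.9s$. Compute a centroid $C$, and let $\sigma=\sigma(P^*)$ be a trace of minimum size.

- If $|\sigma|<0.8s$, query a node of $\sigma$.
- Otherwise, query a node of $C$ lying in the traces of at least $80\%$ of the marks. It exists by averaging, since $|C|\le s$.

Call the query *neutral* if some new component has excess $\rho(Y)$. Every other query is $1$-balanced. We show that a neutral query multiplies the number of marks by at most $0.7$.

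By Lemma 7, the component of excess $\rho(Y)$ is $U$. So $U$ and $Y$ have the same non-terminal nodes. If $Q$ were a maximal clique of $U$, its last node would be terminal in $U$ but not in $Y$. Hence the marks of $U$ are marks of $Y$.

In the second case of the rule, Lemma 12 leaves at most a fraction $0.5+0.2$ of the marks. In the first case, $|P^*|\ge|\sigma|+2$, so $P^*$ meets a branch $E$ with $N(E)=\sigma$. If $E$ is exceptional, at most half of the marks remain.

Suppose $E$ is not exceptional. Then $E\subseteq B$. Let $y$ be the first node for which $\mathrm{pa}(y)\cup\{y\}$ meets $E$ and has at least $|\sigma|+2$ nodes. This clique lies in $E\cup\sigma$, so $\mathrm{pa}(y)$ meets $E$. Let $z$ be the last parent of $y$. By the choice of $y$, equality holds in (2), so $z$ is non-terminal. But $z$ lies in $E$ or is a child of a node of $E$, so $z\in B$. This contradicts neutrality.

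The number of marks never increases during the epoch. So an epoch has at most $\log_{10/7}n$ neutral queries, and there are at most $\rho(G)$ in total.

*Dynamic program.* On each remaining component, use (1) with at most $6$ holes, and with the expectation replaced by a maximum over answers. This takes polynomial time. We show by induction on $|X|$ that, if $h(X)\le3$, then
$$V(X)\le4W(X)+3\cdot\mathbf 1[h(X)=3]+\psi_1(X).$$

If $h(X)\le2$, use the minimax query of Lemma 4. At most one new component has three holes, so the bound follows.

Suppose $h(X)=3$ and two boundaries share a node. Query that node. The upper component has at most two holes. If no component has three holes, the indicator term pays for the query. Otherwise, exactly one lower component $Y$ has three. Then $1\le\rho(Y)\le\rho(X)-1$, so the query is $1$-balanced and $\psi_1$ pays for it.

Suppose finally that the three boundaries are disjoint. Compute a centroid and query one node from each trace, skipping nodes that have become single-node components. No intermediate state has more than six holes. It suffices to show that the final states have at most two.

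The final states do not depend on the order of the queries, so consider topological order. The first answer contains no trace. By Lemma 12, the upper component has at most two holes, and by disjointness each lower component has at most one. Each later queried node is a child of the earlier ones, so it lies in none of their upper components. It is thus queried in a state with at most one hole, and creates states with at most two. This proves the bound.

The non-neutral queries and the remaining $\psi_1$ terms together amount to at most $\rho(G)$. By Lemma 17, the total cost is at most $2\rho(G)+4W(G)\le6W(G)$. ∎

### L. Proof of Part 3 of Theorem 18

*Clique number at most $\omega$.* Put $k'=2(c+1)\omega$. Use (1) with a maximum over answers, allowing $k'+\omega$ holes. We claim that $h(X)\le k'$ implies
$$V(X)\le\Big(1+\frac1c\Big)W(X)+\frac1c\max\{h(X)-k'/2-\omega,\,0\}.$$
If $h(X)<k'$, argue as in Appendix H. If $h(X)=k'$, query all nodes of a centroid of the boundaries. This takes at most $\omega$ queries, which is the value of the last term. Each resulting component with at least two nodes lies in one branch, so it has at most $k'/2+\omega$ holes. Induction and Lemma 4 prove the claim. The running time is $(n2^\omega)^{O(\omega/\varepsilon)}$.

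*General graphs.* Work in one component $X_0$ of $G$. Let $\mathcal K$ be its family of maximal cliques, and let "terminal" refer to $X_0$. For a current component $X$, call a component $Y\subseteq X$ *main* if $\rho(Y)>\rho(X)/2$. We describe an epoch that eliminates the main component using $O(\log^3n)$ terminal queries.

Take a centroid $C$ of the main component, with its single nodes as marks. Query nodes of $C$ until the main component disappears or avoids $C$. In the latter case its size has halved, and we repeat. So $O(\log n)$ centroids suffice.

The work on $C$ is divided into stages. Let $I$ be the current intersection of $C$ with the main component, and let $J$ be its value at the start of the stage. The stage lasts while $|I|>3|J|/4$, so there are $O(\log n)$ stages. By Fact 1, $J\setminus I$ splits into known sets $J^-$ and $J^+$, consisting of parents and of children of all of $I$. Define
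$$\mathcal K^-=\{K\in\mathcal K:\ J^-\subseteq K,\ |K\cap J|\le|J|/4\},$$
$$\mathcal K^+=\{K\in\mathcal K:\ J^+\cap K=\emptyset,\ |J\setminus K|\le|J|/4\}.$$

For $u\in I$, add the fraction of $\mathcal K^-$ containing $u$ to the fraction of $\mathcal K^+$ omitting $u$. An empty family contributes zero. The average of this sum over $I$ is at most $2/3$. Query a node $u$ for which it is at most $2/3$.

Suppose the stage continues, and let $K=\mathrm{pa}(u)\cup\{u\}$ in $X_0$.

- If $u$ joins $J^-$, then $\mathcal K^-$ shrinks to at most $2/3$ of its size. The set $K\cap J$ contains the old $J^-$ and lies in the new one. So if $u$ is terminal, $K$ belonged to $\mathcal K^-$.
- If $u$ joins $J^+$, then $\mathcal K^+$ shrinks to at most $2/3$ of its size. The set $J\setminus K$ contains the old $J^+$ and lies in the new one. So if $u$ is terminal, $K$ belonged to $\mathcal K^+$.

Neither family grows during the stage, and each starts with at most $n$ members. Every terminal query except possibly the last shrinks a nonempty family. So a stage has $O(\log n)$ terminal queries, and an epoch has $O(\log^3n)$.

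Run epochs while some component has excess above $L''$. Each is $(L''/2)$-balanced, so there are at most $2\rho(G)/L''$ of them. For a suitable $L''=O(c\log^3n)$, they make at most $\rho(G)/c$ terminal queries. Suppose they make $t$ non-terminal queries.

Now apply the first half of this proof to the remaining components $Y$, with $\omega\le L''+1$. By Lemma 17, the total cost is at most
$$\frac{\rho(G)}c+t+\Big(1+\frac1c\Big)\sum_YW(Y)\le\Big(1+\frac2c\Big)W(G).$$
The running time is $(n2^{L''})^{O(cL'')}=2^{O(\varepsilon^{-3}\log^6n)}$. ∎

### M. Proof of Part 4 of Theorem 18

Run Reduce, and let $X$ be a remaining component. As in Choo et al. (2022), $X$ can be solved in passes. Each pass queries, in every component with at least two nodes, a whole centroid of its single nodes. A pass halves all component sizes and, by Lemma 7, costs at most $2L$. So this fallback costs at most $N=2L\lceil\log_2n\rceil$.

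Any policy can switch to the fallback after $cN$ queries. On each DAG, this multiplies its cost by at most $1+1/c$. It thus suffices to optimize over policies making at most $(c+1)N$ queries.

There are $2^{O(cL^2\log n)}$ histories of this length. This also bounds the number of valid orientations of $X$, since the fallback distinguishes them. We solve the game by the sequence-form linear program (Koller et al., 1994).

For each history $\eta$ below the length limit and each node $v$, introduce a variable $x(\eta,v)\ge0$. It is the probability of making the queries of $\eta$ and then $v$, given the answers in $\eta$. For each unfinished history $\eta$, require $\sum_vx(\eta,v)$ to equal the variable of its last query, or $1$ if $\eta$ is empty. At the length limit this sum is empty.

Feasible solutions describe exactly the randomized policies that finish within the limit. The expected cost on $D$ is the sum of $x(\eta,v)$ over nodes $v$ and unfinished histories $\eta$ consistent with $D$. So minimizing the maximum cost is a linear program of size $2^{\mathrm{poly}(1/\varepsilon)\log^3n}$.

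By Theorem 14 and Lemmas 4 and 7, the total expected cost on every DAG is at most
$$\frac{3\rho(G)}c+\Big(1+\frac1c\Big)R(G)\le\Big(1+\frac7c\Big)R(G).\qquad∎$$
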